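\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Eh}{\widehat{\mathbb E}}
\newcommand{\mb}{\mathbf}
\newcommand{\bL}{\mathbf\Lambda}
\newcommand{\cT}{\mathcal T}
\newcommand{\wh}{\widehat}
\newcommand{\T}{\top}
\newcommand{\op}{{\rm op}}
\newcommand{\sos}{{\rm sos}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cum}{cum}

\title{Optimal vintage factor analysis under noise of unknown distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
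\maketitle

\begin{abstract}
Vintage factor analysis estimates a loading matrix by rotating principal components. For $n$ observations of $p$ variables, $r$ independent leptokurtic factors and Gaussian noise of level $\epsilon$, Bing, He, Jin and Zhang obtained the Frobenius error $\sqrt{r(r+\epsilon^2p)\log(n)/n}+\epsilon^2\sqrt r$. The last term does not decrease with $n$. They removed it for isotropic noise.

We show that neither isotropy nor Gaussianity is needed. The noise may have any sub-Gaussian law, with arbitrary dependence among its coordinates, provided that $\epsilon$ is below a dimension-free constant. A polynomial-time procedure then estimates the column-normalized loading matrix at the minimax rate $\sqrt{r(r+\epsilon^2p)/n}$, with no bias and no logarithm, as soon as $n\gtrsim r^2+\epsilon^2p$. The column lengths are recovered at the same rate if the factors are identically distributed, or if they share a kurtosis and the noise is Gaussian. For a shared kurtosis and general noise the lengths incur one more term, which we prove to be unavoidable. The bounds are also optimal in operator norm. The bias is removed by a contour integral around complex zeros of a Laplace transform.
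\end{abstract}

\section{Introduction}

A vintage factor analysis has two stages. The data are compressed to a few principal components, and these are rotated until they can be interpreted, usually by the varimax criterion of Kaiser \cite{Kaiser}. We study the model
\begin{equation}\label{model}
X=\bL Z+E,
\end{equation}
in which the factor $Z\in\R^r$ has independent non-Gaussian entries and is independent of the noise $E\in\R^p$. The aim is to estimate the $p\times r$ loading matrix $\bL$, up to a signed permutation $\mb P$ of its columns, from $n$ independent copies of $X$. With $\epsilon^2$ the noise-to-signal ratio, put
\[
\omega_n=\sqrt{(r+\epsilon^2p)/n}.
\]
Bing, He, Jin and Zhang \cite{BHJZ} proposed principal component analysis (PCA) with deflation varimax. For Gaussian noise, their main result (Theorem 5 there) is
\begin{equation}\label{old}
\|\wh\bL-\bL\mb P\|_F=O_\P\bigl(\omega_n\sqrt{r\log n}+\epsilon^2\sqrt r\bigr),
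\end{equation}
while their lower bound is $\omega_n\sqrt r$. At a fixed noise level, \eqref{old} does not give consistency. They eliminate the second term for isotropic Gaussian noise by estimating the noise covariance and correcting for it.

In this paper we eliminate the bias without estimating any feature of the noise law. Suppose that $y=u^\T X$ is a rough approximation of one factor $Z_j$, and let $M(z)=\E e^{zy}$ for complex $z$. We show that, for a suitable radius $t$,
\begin{equation}\label{key}
\frac1{2\pi i}\oint_{|z|=t}\frac{\E[Xe^{zy}]}{M(z)}\,dz=\frac{m}{u^\T\Lambda_j}\,\Lambda_j ,
\end{equation}
where $m\ge1$ is the number of zeros of $M$ inside the circle. The noise and the other factors make only analytic contributions to the integrand, so they integrate to zero. Because \eqref{key} is exact for all $u$ in a neighbourhood of constant size, the rotation stage needs only constant accuracy.

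\subsection{Related literature}

{\em Factor analysis and factor rotation.} Rohe and Zeng \cite{RZ} showed that the global maximizer of varimax recovers independent leptokurtic factors. The closest work to ours is \cite{BHJZ}, from which we take the model, the loss and the two-stage scheme. That paper notes that most of its arguments extend to sub-Gaussian noise, but the bias in \eqref{old} remains.

\smallskip
{\em Independent component analysis (ICA).} For $E=0$, Auddy and Yuan \cite{AY} proved that the minimax error per column is $\sqrt{r/n}$. They attain it in polynomial time when $n\gtrsim r^2$, and give low-degree evidence that this sample size is needed up to logarithms. Gaussian noise of unknown covariance can be handled through higher cumulants or derivatives of the log characteristic function \cite{AGMS,GVX,VBR,KSBB}. Those methods use the fact that a Gaussian log characteristic function is quadratic. Non-Gaussian noise is treated in \cite{BR,GLL} under restrictions on the dependence among its coordinates. We know of no earlier minimax rate for $\bL$ when both the marginals and the dependence of the noise are unknown.

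\smallskip
{\em Tools from elsewhere.} Our rotation step adapts sum-of-squares tensor decomposition \cite{BKS,MSS,SS}. In particular, the spectral constraint, the exclusion of components already found, and rounding by a Gaussian contraction come from Ma, Shi and Steurer \cite{MSS}. Such methods were applied to ICA with outliers in \cite{KS}. On their own they treat the fourth cumulant of the noise as a perturbation, and so leave a bias. Our control of empirical fourth moments combines an argument of Barak et al.\ \cite{BBHKSZ} with the use of Talagrand's comparison theorem due to Diakonikolas, Hopkins, Pensia and Tiegel \cite{DHPT}. The principle that a large zero-free disc forces a law to be nearly Gaussian goes back to Cram\'er and Marcinkiewicz; see \cite{MS} for quantitative forms.

\subsection{Our contributions}

Our first contribution is an estimator built on \eqref{key}. Theorem \ref{thm:contour} shows that it turns any rotation of small constant error into an estimate of the loading directions with operator-norm error of order $\omega_n$. No iteration is required, and the zeros need not be located or simple.

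Our second contribution is to compute such a rotation in polynomial time when $n\gtrsim r^2+\epsilon^2p$ and the noise is of constant level. For this we analyze a semidefinite relaxation of deflation varimax in Theorems \ref{thm:round} and \ref{thm:sos}.

Our third contribution is the resulting bound for $\bL$ in Theorem \ref{thm:main}. The table compares it with \cite{BHJZ} under their assumptions on $Z$ and $\bL$, using their better initializer. Here $\eta\le16\epsilon^4$ is the largest absolute fourth cumulant of a unit projection of the noise.

\begin{center}\small
\begin{tabular}{llll}
\hline
 & Noise & Frobenius error$/\sqrt r$ & Conditions\\ \hline
\cite[Thms.\ 5, 8]{BHJZ} & Gaussian & $\omega_n\sqrt{\log n}+\epsilon^2$ & $n\gtrsim r^2(r+\epsilon^2p)\log n$, $\epsilon^2\le c/r$\\
\cite[Thm.\ 10]{BHJZ} & isotropic Gaussian & $\omega_n\sqrt{\log n}$ & $n\gtrsim r^2(r+\epsilon^2p)\log n$, $\epsilon\le1$\\
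Theorem \ref{thm:main} & isotropic Gaussian & $\omega_n$ & $n\gtrsim r^2+\epsilon^2p$, $\epsilon\le1$\\
Theorem \ref{thm:main} & Gaussian & $\omega_n$ & $n\gtrsim r^2+\epsilon^2p$, $\epsilon\le c$\\
Theorem \ref{thm:main} & any sub-Gaussian & $\omega_n+\eta$ & $n\gtrsim r^2+\epsilon^2p$, $\epsilon\le c$\\ \hline
\end{tabular}
\end{center}
The term $\eta$ affects only the column lengths, and it is absent for identically distributed factors.

Our fourth contribution concerns sharpness. Theorem \ref{thm:lower} matches every term, including $\eta$. Theorem \ref{thm:search} removes the condition $n\gtrsim r^2$ at the price of exponential time, which determines the minimax rate for all $n$ and $p\ge r\ge2$. Proposition \ref{prop:limits} shows that a bound on the noise level is necessary and that finitely many noise moments do not suffice.

Section \ref{sec:method} describes the procedure and Section \ref{sec:ass} lists the assumptions. The main results are in Section \ref{sec:theory}. Sections \ref{sec:init} and \ref{sec:limits} treat small samples and the limits of the noise assumption. The appendices contain the proofs.

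\subsection{Notations}

We write $[r]=\{1,\dots,r\}$, and $e_j$ for the coordinate vectors. A matrix $\mb M$ has columns $M_j$ and singular values $\sigma_1(\mb M)\ge\sigma_2(\mb M)\ge\cdots$, extended by zeros. The matrix $\mb M^\circ$ has columns $M_j/\|M_j\|_2$. Symmetric matrices carry the Frobenius inner product. A random vector $\xi$ is $s$-sub-Gaussian if $\E e^{w^\T\xi}\le e^{s^2\|w\|_2^2/2}$ for all $w$; it is then centered. For a centered scalar $\xi$, $\cum_4(\xi)=\E\xi^4-3(\E\xi^2)^2$. The constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the parameters $\gamma,\kappa_0,c_\Lambda$ of Section \ref{sec:ass}.

\section{Methodology}\label{sec:method}

The procedure uses $r$ and the bounds $\gamma,\kappa_0,c_\Lambda$. Split the sample into five blocks of size $\lfloor n/5\rfloor$, and let $\Eh_i$ denote the average over block $i$. If some step is undefined, the output is arbitrary.

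Let $d_1\ge d_2\ge\cdots$ be the eigenvalues of $\Eh_1[XX^\T]$, with $d_{r+1}=0$ if $p=r$, and let $\mb V_{(r)}$ hold its $r$ leading eigenvectors. The scaled principal components are
\[
Y=\mb WX,\qquad \mb W=\diag(d_1-d_{r+1},\dots,d_r-d_{r+1})^{-1/2}\,\mb V_{(r)}^\T .
\]

\subsection{Relaxed deflation varimax rotation}

For white data, varimax maximizes $\sum_k\wh K(Q_k)$ over orthonormal $Q_1,\dots,Q_r$, where
\[
\wh K(x)=\Eh_2(x^\T Y)^4-3\bigl(\Eh_2(x^\T Y)^2\bigr)^2 .
\]
We relax the sum of point evaluations. Let $\mathcal L$ be the cone of linear functionals $L$ on quartic forms in $x\in\R^r$ such that $L[f^2]\ge0$ for every quadratic form $f$. For symmetric $\mb H$ define, entrywise,
\[
\cT_L(\mb H)=L[(x^\T\mb Hx)\,xx^\T],\qquad \mb S_L=\cT_L(\mb I_r),\qquad |L|=\tr\mb S_L .
\]
The slice of a quartic form $F$ at $q$ is the matrix $F_q=\nabla^2F(q)/12$. Fix a small constant $\delta$ and a large constant $C_1$, and put $\rho=\kappa_0\delta^2/12$.

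\medskip\noindent{\bf Algorithm 1.} For $k=1,\dots,r$, perform the following two steps.
\begin{enumerate}
\item Maximize $(L^+-L^-)[\wh K]$, to additive accuracy $\rho$, over $L^+,L^-\in\mathcal L$ such that $L=L^++L^-$ satisfies
\begin{equation}\label{sdp}
|L|\le r-k+1,\qquad \mb S_L\preceq\mb I_r,\qquad \cT_L(\wh Q_i\wh Q_i^\T)\preceq\delta^2(\mb S_L+\mb I_r/r)\quad(i<k).
\end{equation}
\item Make up to $\lceil(2r)^{C_1}\log(200r)\rceil$ independent trials. In each, draw a standard Gaussian element $\mb G$ of the space of symmetric matrices. Let $q$ be a unit eigenvector for the largest eigenvalue of $\cT_L(\mb G)$, and let $v$ be a leading singular vector of $\wh K_q$. Take for $\wh Q_k$ the first $v$ with
\begin{equation}\label{accept}
\sigma_1(\wh K_q)-\sigma_2(\wh K_q)\ge\kappa_0/2,\qquad |v^\T\wh Q_i|\le1/2\quad(i<k).
\end{equation}
\end{enumerate}
Return any $\check{\mb Q}$ with $\|\check{\mb Q}\|_\op\le1$ and $\max_k\|\check Q_k-\wh Q_k\|_2\le2\delta$.

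\subsection{Contour correction}

{\bf Algorithm 2.} Set $(u_1,\dots,u_r)=\mb W^\T\check{\mb Q}$ and $R=5\gamma/\sqrt{\kappa_0}$. For each $j\in[r]$, perform the following steps.
\begin{enumerate}
\item Form $\wh M_j(z)=\Eh_3\exp(zu_j^\T X)$. Choose $R_j\in[2R,3R]$ at which $t\mapsto\min_{|z|=t}|\wh M_j(z)|$ is at least half of its maximum over $[2R,3R]$.
\item Define the $j$th column of the $p\times r$ matrix $\wh{\mb B}$ by
\[
\wh B_j=\Eh_4\bigl[X\,\wh h_j(u_j^\T X)\bigr],\qquad \wh h_j(y)=\frac1{2\pi i}\oint_{|z|=R_j}\frac{e^{zy}}{\wh M_j(z)}\,dz .
\]
\end{enumerate}
By conjugate symmetry, $\wh h_j$ is real on $\R$. We estimate $\bL^\circ$ by $\wh{\mb B}^\circ$.

We give two ways to restore the column lengths. The first is for factors with a common kurtosis. Let $w_j^\T$ be the $j$th row of the pseudo-inverse $\wh{\mb B}^+$, and set
\begin{equation}\label{est1}
\wh\bL\propto\wh{\mb B}\diag(|\wh\kappa_j|^{1/4}),\qquad \wh\kappa_j=\Eh_5(w_j^\T X)^4-3\bigl(\Eh_5(w_j^\T X)^2\bigr)^2 .
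\end{equation}
The second is for identically distributed factors. Let $\wh m_j$ be the number of zeros of $\wh M_j$ in $|z|<R_j$, counted with multiplicity by the argument principle, and set
\begin{equation}\label{est2}
\widetilde\bL\propto\wh{\mb B}\diag(\wh s_j/\wh m_j),\qquad \log\wh s_j=\frac1{2\pi\wh m_1}\int_0^{2\pi}\log|\wh M_j(R_1e^{i\theta})|\,d\theta .
\end{equation}
Both estimators are scaled to have operator norm one.

\begin{remark}[Computation]\label{rem:time}
We count real arithmetic operations. The set \eqref{sdp} is bounded and is described by linear matrix inequalities of polynomial size. It contains a ball of inverse polynomial radius around $L^\pm[F]=\delta^2\,\E F(g)/(20r^2)$, where $g\sim\mathcal N(0,\mb I_r)$. The ellipsoid method therefore solves it in polynomial time. The same holds for the convex problem defining $\check{\mb Q}$, which has slack of order $\delta$ on the event of Theorem \ref{thm:round}. With probability $0.99$, all the values $|u_j^\T X|$ in blocks 3 and 4 are $O(\sqrt{\log n})$. Grids of polynomial size then locate $R_j$ and evaluate the integrals to accuracy $n^{-C}$, which does not affect our bounds. The exponent $C_1$ and our other constants are large, and we make no claim about practical speed.
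\end{remark}

\section{Assumptions}\label{sec:ass}

\begin{assumption}\label{A1}
For some $\sigma>0$, the variables $Z_j/\sigma$ are independent and $\gamma$-sub-Gaussian with unit variance. Their excess kurtoses $\kappa_j=\cum_4(Z_j/\sigma)$ satisfy $|\kappa_j|\ge\kappa_0>0$.
\end{assumption}

In \cite{BHJZ} the $\kappa_j$ are also required to be positive and equal. An $s$-sub-Gaussian scalar has fourth moment at most $16s^4$, so $|\kappa_j|\le\bar\kappa:=16\gamma^4$.

\begin{assumption}\label{A2}
$\sigma_1(\bL)=1$ and $\sigma_r(\bL)\ge c_\Lambda>0$.
\end{assumption}

\begin{assumption}\label{A3}
$E/\sigma=\tau G+N$, where $Z,G,N$ are independent, $G\sim\mathcal N(0,\mb I_p)$, and $N$ is $\nu$-sub-Gaussian. Here $0\le\tau\le1$, with $\tau=0$ if $p=r$.
\end{assumption}

The quantities $\sigma,\tau,\nu$ and the law of $N$ are unknown. We set
\[
\epsilon^2=\tau^2+\nu^2,\qquad \eta=\sup_{\|w\|_2=1}|\cum_4(w^\T N)|\le16\nu^4 .
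\]
The general model of \cite{BHJZ} has $\tau=0$ and Gaussian $N$. Their isotropic model has $N=0$. In both cases $\eta=0$. Our three estimators are unchanged when $X$ is multiplied by a positive number, so we take $\sigma=1$. Assumptions \ref{A1}--\ref{A3} are in force throughout Sections \ref{sec:theory} and \ref{sec:init}.

\section{Theoretical guarantees}\label{sec:theory}

\subsection{Guarantees on the principal components}

\begin{theorem}\label{thm:pca}
If $\nu+\omega_n\le c$, then with probability at least $0.99$ there is an orthogonal matrix $\mb A$, depending on the data only through block 1, such that
\begin{equation}\label{pca}
\|\mb W\|_\op\le2/c_\Lambda,\qquad \|\mb W\bL-\mb A\|_\op\lesssim\omega_n+\nu^2 .
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:pca}. The term $\nu^2$ is the bias seen in \eqref{old}. We will only need it to be a small constant.

\subsection{Guarantees of the relaxed deflation varimax}

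Define
\[
K(x)=\sum_{j=1}^r\kappa_j(A_j^\T x)^4,\qquad \|F\|_\sos=\sup\{|L[F]|:L\in\mathcal L,\ |L|\le1\}.
\]

\begin{theorem}\label{thm:round}
There are constants $\delta_0,C_1$ such that the following holds for $\delta\le\delta_0$. If $\|\wh K-K\|_\sos\le\rho$, then with probability at least $0.995$ over its own randomness, Algorithm 1 returns $\check{\mb Q}$ with $\max_k\|\check Q_k-(\mb{AP})_k\|_2\le3\delta$ for some signed permutation $\mb P$.
\end{theorem}

\begin{theorem}\label{thm:sos}
Let $\nu+\omega_n\le c$ and $n\ge Cr^2$. Conditionally on any block 1 satisfying \eqref{pca}, with probability at least $0.995$,
\[
\|\wh K-K\|_\sos\lesssim\nu+\omega_n+r/\sqrt n .
\]
\end{theorem}

Both are proved in Appendix \ref{app:rot}. The relaxation is useful because no power of $r$ multiplies $\nu$. In contrast, the fourth cumulant of the noise, viewed as an $r^2\times r^2$ matrix, has operator norm of order $\nu^4r$ already for a Gaussian scale mixture.

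\subsection{Guarantees of the contour correction}

The next result does not depend on how the rotation was obtained.

\begin{theorem}\label{thm:contour}
There are constants $c_1,c>0$ such that the following holds when $\nu\le c_1$ and $\omega_n\le c$. Run Algorithm 2 with any fixed $\mb U=(u_1,\dots,u_r)$ satisfying
\begin{equation}\label{warm}
\|\mb U\|_\op\le2/c_\Lambda,\qquad \max_j\|\bL^\T u_j-e_j\|_2\le c_1 .
\end{equation}
Then, with probability at least $0.98$, we have $1\le\wh m_j\le C$ for all $j$ and
\[
\|\wh{\mb B}-\bL\mb D\|_\op\lesssim\omega_n,\qquad \mb D=\diag\bigl(\wh m_j/u_j^\T\Lambda_j\bigr).
\]
\end{theorem}

The proof is in Appendix \ref{app:contour}. The initial error $c_1$ does not enter the bound.

\subsection{Guarantees on estimating the loading matrix}

\begin{theorem}[Main result]\label{thm:main}
There are constants $\delta,C_1,c,C$ such that the following holds. If
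\[
\nu\le c\qquad\text{and}\qquad n\ge C(r^2+\epsilon^2p),
\]
then with probability at least $0.9$ the procedure runs in polynomial time and, for some signed permutation $\mb P$:
\begin{enumerate}
\item[(a)] $\|\wh{\mb B}^\circ-\bL^\circ\mb P\|_\op\le C\omega_n$;
\item[(b)] $\|\wh\bL-\bL\mb P\|_\op\le C(\omega_n+\eta)$, if $|\kappa_1|=\dots=|\kappa_r|$;
\item[(c)] $\|\widetilde\bL-\bL\mb P\|_\op\le C\omega_n$, if $Z_1,\dots,Z_r$ are identically distributed.
\end{enumerate}
The Frobenius errors are at most $\sqrt r$ times these bounds.
\end{theorem}

\begin{corollary}\label{cor}
Let $0<\alpha\le1/2$, $\nu\le c$ and $n\ge C(r^2+\epsilon^2p)\log(1/\alpha)$. There are polynomial-time estimators satisfying the three Frobenius bounds of Theorem \ref{thm:main}, each with probability at least $1-\alpha$, with $\omega_n\sqrt{\log(1/\alpha)}$ in place of $\omega_n$.
\end{corollary}

The proofs are in Appendix \ref{app:main}. Under the assumptions of \cite{BHJZ} we have $\eta=0$, so \eqref{old} improves to
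\[
\|\wh\bL-\bL\mb P\|_F=O_\P\Bigl(\sqrt{r^2/n}+\sqrt{\epsilon^2pr/n}\Bigr)
\]
for every noise covariance. Parts (a) and (c) give this rate without Gaussianity. The dimension $p$ may exceed $n$.

For the lower bound, let $\mathcal P$ be the class of models satisfying Assumptions \ref{A1}--\ref{A3} with given $\tau$ and $\nu$, with $\kappa_1=\dots=\kappa_r>0$, and with $\eta\le\bar\eta$.

\begin{theorem}\label{thm:lower}
Let $p\ge r\ge2$, $\nu\le1$, $0\le\bar\eta\le16\nu^4$, $c_\Lambda\le1/2$ and $\gamma^2\ge4\kappa_0+4$. For every $n$,
\[
\inf_{\wh\bL}\sup_{\mathcal P}\ \P\Bigl\{\min_{\mb P}\|\wh\bL-\bL\mb P\|_F\ge c\sqrt r\,\bigl(\min\{1,\omega_n\}+\bar\eta\bigr)\Bigr\}\ge c .
\]
Without the term $\bar\eta$, this holds already for identically distributed factors, isotropic Gaussian noise and $\bL$ with orthonormal columns.
\end{theorem}

The proof is in Appendix \ref{app:lower}. All three parts of Theorem \ref{thm:main} are therefore optimal, in both norms. The term $\omega_n$ is a version, at a fixed noise level, of the bounds in \cite[Theorem 6]{BHJZ} and \cite[Theorem 2.1]{AY}.

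\begin{remark}[Column lengths]
Some link between the factors is needed in (b) and (c). Without one, a Gaussian component of variance $\nu^2$ can be moved from a factor into the noise. This changes the length of its column by order $\nu^2$ and leaves the law of $X$ unchanged.
\end{remark}

\section{Initialization}\label{sec:init}

The condition $n\gtrsim r^2$ is used only in Theorem \ref{thm:sos}. As in \cite{AY}, it can be avoided by fitting robust kurtosis estimates exhaustively. For a large constant $T$, let
\[
\bar K(q)=\Eh_2\min\{(q^\T Y)^4,T^4\}-3\bigl(\Eh_2(q^\T Y)^2\bigr)^2 .
\]
Among the forms $K'(x)=\sum_k\kappa_k'(\check Q_k^\T x)^4$ with $\check{\mb Q}$ orthogonal and $\kappa_0\le|\kappa_k'|\le\bar\kappa$, choose one minimizing $\sup_{\|q\|_2=1}|K'(q)-\bar K(q)|$.

\begin{theorem}\label{thm:search}
If this $\check{\mb Q}$ replaces the output of Algorithm 1, the error bounds of Theorem \ref{thm:main} hold whenever $\nu\le c$ and $n\ge C(r+\epsilon^2p)$.
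\end{theorem}

The proof is in Appendix \ref{app:search}. For smaller $n$ the zero estimator matches Theorem \ref{thm:lower}. Hence, for $\nu\le c$ and the parameters of that theorem, the minimax Frobenius rate over $\mathcal P$ is
\[
\sqrt r\,\bigl(\min\{1,\omega_n\}+\bar\eta\bigr)\qquad\text{for all $n$ and $p\ge r\ge2$.}
\]

\section{Limits of the noise assumption}\label{sec:limits}

\begin{proposition}\label{prop:limits}
(i) If $p>r$ and $\nu\ge\gamma$, then $\bL^\circ$ is not identifiable up to signed permutation.

(ii) Let $p=r=2$. There is a $Z$ with i.i.d.\ sub-Gaussian leptokurtic entries and the following property. For every $k\ge2$ and $\nu>0$ there are a rotation $\mb O$ that is not a signed permutation, and symmetric vectors $N,N'$ independent of $Z$, such that $Z+N$ and $\mb OZ+N'$ have the same law and
\[
\E\|N\|_2^k\le\nu^k,\qquad \E\|N'\|_2^k\le\nu^k .
\]
\end{proposition}

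The proof is in Appendix \ref{app:limits}. Thus the condition $\nu\le c$ is necessary up to the value of $c$, and sub-Gaussianity cannot be replaced by any finite number of moments.

\appendix
\bigskip\noindent In the proofs of the upper bounds, $n$ denotes the block size. This changes only constants. The cited inequalities are collected in Appendix \ref{app:aux}.

\section{Analysis of the relaxed deflation varimax}\label{app:rot}

\subsection{Preliminaries}

\begin{lemma}\label{lem:L}
Let $L\in\mathcal L$, and let $\mb H,\mb H'$ be symmetric.
\begin{enumerate}
\item[(a)] $\cT_L$ is self-adjoint, and $0\le\langle\mb H,\cT_L(\mb H)\rangle\le\tr(\mb S_L\mb H^2)$. Hence
\[
|L[(x^\T\mb Hx)(x^\T\mb H'x)]|\le\|\mb H\|_\op\|\mb H'\|_\op|L| .
\]
\item[(b)] If $(\mb H_a)$ is an orthonormal eigenbasis of $\cT_L$ with eigenvalues $\lambda_a$, then $\sum_a\lambda_a\mb H_a^2=\mb S_L$ and $\sum_a\lambda_a=|L|$.
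\item[(c)] The function $y\mapsto L[(x^\T y)^4]$ is nonnegative and convex.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\langle\mb H',\cT_L(\mb H)\rangle=L[(x^\T\mb Hx)(x^\T\mb H'x)]$. By Lagrange's identity, $\|x\|_2^2\|\mb Hx\|_2^2-(x^\T\mb Hx)^2$ is a sum of squares of quadratic forms. With Cauchy--Schwarz this gives (a). For (b),
\[
\sum_a\cT_L(\mb H_a)\mb H_a=L\Bigl[xx^\T\sum_a\langle\mb H_a,xx^\T\rangle\mb H_a\Bigr]=L[\|x\|_2^2\,xx^\T],
\]
and we then take traces. For (c), the second derivative in direction $v$ is $12L[(x^\T y)^2(x^\T v)^2]\ge0$.
\end{proof}

By (b), $|L|=0$ forces $L=0$, so $|L[F]|\le\|F\|_\sos|L|$ always holds. Point evaluations belong to $\mathcal L$, so $\|F\|_\sos$ dominates $\|F\|_\infty:=\sup_{\|q\|_2=1}|F(q)|$.

\begin{lemma}\label{lem:slice}
Let $\delta\le1$, let $F$ be a quartic form with $\|F-K\|_\infty\le\rho$, and let $\|q\|_2=1$. Then $\|F_q-K_q\|_\op\le2\rho$. If also $\sigma_1(F_q)-\sigma_2(F_q)\ge\kappa_0/2$, the leading singular vector $v$ of $F_q$ is within $\delta$ of $\pm A_j$, where $j$ maximizes $|\kappa_j|(A_j^\T q)^2$.
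\end{lemma}
\begin{proof}
For $F'=F-K$ and unit $w$,
\[
12\,w^\T F'_qw=F'(q+w)+F'(q-w)-2F'(q)-2F'(w).
\]
Since $\|q+w\|_2^4+\|q-w\|_2^4\le16$, the first claim follows. Next, $K_q=\sum_l\kappa_l(A_l^\T q)^2A_lA_l^\T$. Its eigenvalue $\lambda$ at $A_j$ satisfies $|\lambda|\ge\sigma_1(F_q)-2\rho$. So every eigenvalue of $F_q$ on $v^\perp$ is at distance at least $\kappa_0/2-2\rho\ge\kappa_0/4$ from $\lambda$. As $\|(F_q-\lambda\mb I_r)A_j\|_2\le2\rho$, the component of $A_j$ in $v^\perp$ has norm at most $8\rho/\kappa_0$. Hence $\min_\pm\|v\pm A_j\|_2\le12\rho/\kappa_0\le\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:round}}

Put $\beta=\kappa_0/(32\bar\kappa)$ and $\delta_0=\beta\sqrt{\kappa_0/(7\bar\kappa)}$. Suppose that, after a signed relabelling, $\|\wh Q_i-A_i\|_2\le\delta$ for all $i<k$. We show that round $k$ returns a vector within $\delta$ of some $\pm A_j$ with $j\ge k$, except with probability $1/(200r)$. Let $s=r-k+1$.

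\smallskip\noindent{\em Step 1: the solution has large weight on a new column.}
Let $L^\pm_*$ be the sum of the evaluations at those $A_j$, $j\ge k$, for which $\pm\kappa_j>0$. This pair satisfies \eqref{sdp}, because $|\wh Q_i^\T A_j|\le\delta$ for $i<k\le j$. Its objective value is at least $\sum_{j\ge k}|\kappa_j|-\rho s$. For the computed solution, the numbers $\ell_j=L[(A_j^\T x)^4]$ therefore satisfy
\[
\sum_{j=1}^r|\kappa_j|\ell_j\ge(L^+-L^-)[K]\ge\sum_{j\ge k}|\kappa_j|-3\rho s .
\]
For $i<k$ the quadratic form $2(\wh Q_i^\T x)^2+2\delta^2\|x\|_2^2-(A_i^\T x)^2$ is nonnegative, so its product with $(A_i^\T x)^2$ is a sum of squares. By \eqref{sdp},
\[
\ell_i\le4\delta^2A_i^\T\mb S_LA_i+2\delta^2/r,\qquad\text{and so}\qquad\sum_{i<k}\ell_i\le6\delta^2s .
\]
Thus $\sum_{j\ge k}|\kappa_j|(1-\ell_j)\le(3\rho+6\bar\kappa\delta^2)s\le7\bar\kappa\delta^2s$. The sum has $s$ terms, so some $j\ge k$ has $1-\ell_j\le\beta^2$. By Lemma \ref{lem:L}(a), $0\preceq\cT_L\preceq{\rm Id}$. Hence $({\rm Id}-\cT_L)^2\preceq{\rm Id}-\cT_L$, and
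\begin{equation}\label{fixed}
\|\cT_L(A_jA_j^\T)-A_jA_j^\T\|_F^2\le1-\ell_j\le\beta^2 .
\end{equation}

\noindent{\em Step 2: some trial is accepted.}
In the basis of Lemma \ref{lem:L}(b), $\cT_L(\mb G)=\sum_a\lambda_ag_a\mb H_a$ with independent standard normal $g_a$, and $\sum_a\lambda_a^2\mb H_a^2\preceq\mb S_L\preceq\mb I_r$. Fact \ref{fact}(c) gives $\E\|\cT_L(\mb G)\|_\op\le t:=\sqrt{2\log(2r)}$. Write $\mb G=\xi A_jA_j^\T+\mb G'$, where $\xi$ is standard normal and independent of $\mb G'$. Jensen's inequality gives $\E\|\cT_L(\mb G')\|_\op\le t$. The event
\[
\{\|\cT_L(\mb G')\|_\op\le2t,\ \ \xi\ge2t/\beta\}
\]
thus has probability at least $\frac12\P(\xi\ge2t/\beta)\ge(2r)^{-C_1}$, for a constant $C_1$ depending on $\beta$.

On this event, \eqref{fixed} yields $\|\cT_L(\mb G)/\xi-A_jA_j^\T\|_\op\le2\beta$, so $(A_j^\T q)^2\ge1-4\beta$. The eigenvalue of $K_q$ at $A_j$ then has modulus at least $\kappa_0(1-4\beta)$, and the others have modulus at most $4\beta\bar\kappa$. By Lemma \ref{lem:slice},
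\[
\sigma_1(\wh K_q)-\sigma_2(\wh K_q)\ge3\kappa_0/4-4\rho\ge\kappa_0/2,
\]
and $v$ is within $\delta$ of $\pm A_j$. Then $|v^\T\wh Q_i|\le2\delta$ for $i<k$, so \eqref{accept} holds. The probability that no trial is accepted is at most $1/(200r)$.

\smallskip\noindent{\em Step 3: every accepted trial is correct.}
By Lemma \ref{lem:slice}, an accepted $v$ is within $\delta$ of some $\pm A_l$. If $l<k$, then $|v^\T\wh Q_l|\ge1-2\delta^2>1/2$, which contradicts \eqref{accept}.

\smallskip
A union bound over the rounds completes the induction. The final problem is feasible, since $\mb{AP}$ satisfies its constraints with $\delta$ in place of $2\delta$. The triangle inequality gives the theorem. \qed

\subsection{Proof of Theorem \ref{thm:sos}}

Condition on block 1 and write
\begin{equation}\label{split}
Y=Y^0+Y^1,\qquad Y^0=\mb AZ+\tau\mb WG,\qquad Y^1=(\mb W\bL-\mb A)Z+\mb WN .
\end{equation}
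By \eqref{pca}, $Y^0$ is $C$-sub-Gaussian and $Y^1$ is $C(\nu+\omega_n)$-sub-Gaussian. If $\mb\Sigma_0$ is the covariance of $Y^0$, then $\|\mb\Sigma_0\|_\op\le C$ and $K(x)=\E(x^\T Y^0)^4-3(x^\T\mb\Sigma_0x)^2$.

\smallskip\noindent{\em Step 1: the part with independent coordinates.}
Let $\mb H=Y^0(Y^0)^\T-\mb\Sigma_0$. The vector $Y^0$ is the image of $(Z,G)$ under a linear map of bounded norm. Fact \ref{fact}(a) therefore gives $\|\langle\mb H,\mb M\rangle\|_{L_8}\lesssim\|\mb M\|_F$ for all $\mb M$. By Fact \ref{fact}(b), $\E\max_{t\le n}\|\mb H_t\|_F^2\lesssim(r+\log n)^2\lesssim r\sqrt n$. Lemma \ref{lem:cov} with $d=r^2$, and a variance computation, give
\begin{equation}\label{flat}
\E\|(\Eh_2-\E)[{\rm vec}(\mb H){\rm vec}(\mb H)^\T]\|_\op+\E\|\Eh_2\mb H\|_F\lesssim r/\sqrt n .
\end{equation}
Now expand
\[
L[(x^\T Y^0)^4]=\langle\mb H,\cT_L(\mb H)\rangle+2L[(x^\T\mb Hx)(x^\T\mb\Sigma_0x)]+L[(x^\T\mb\Sigma_0x)^2].
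\]
Apply Lemma \ref{lem:L}(b) to the first term and Lemma \ref{lem:L}(a) to the second. With \eqref{flat}, this gives
\begin{equation}\label{zero}
\E\|(\Eh_2-\E)(x^\T Y^0)^4\|_\sos\lesssim r/\sqrt n .
\end{equation}
Lemma \ref{lem:L}(a) also gives $\sum_jL[(A_j^\T x)^4]\le|L|$. Hence $\|\E(x^\T Y^0)^4\|_\sos\le\bar\kappa+3\|\mb\Sigma_0\|_\op^2\le C$.

\smallskip\noindent{\em Step 2: the remainder.}
This step follows \cite{DHPT}. For $\mb y=(y_1,\dots,y_n)\in\R^{rn}$, let
\[
\Phi_L(\mb y)=\Bigl(\frac1n\sum_tL[(x^\T y_t)^4]\Bigr)^{1/4},\qquad \Phi=\sup_{|L|\le1}\Phi_L .
\]
The function $\Phi_L$ is absolutely homogeneous, and $\{\Phi_L\le1\}$ is convex by Lemma \ref{lem:L}(c). So $\Phi_L$ and $\Phi$ are seminorms. Let $\Phi_0$ and $\Phi_1$ be the values of $\Phi$ at the samples of $Y^0$ and $Y^1$. Step 1 shows that $\E\Phi_0\le C$. It gives the same bound for a standard Gaussian sample. The stacked sample of $Y^1$ is $C(\nu+\omega_n)$-sub-Gaussian, so Fact \ref{fact}(d) yields $\E\Phi_1\lesssim\nu+\omega_n$. By the triangle inequality for each $\Phi_L$,
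\[
\|\Eh_2(x^\T Y)^4-\Eh_2(x^\T Y^0)^4\|_\sos\le4\Phi_1(\Phi_0+\Phi_1)^3 .
\]

\noindent{\em Step 3: the second moments.}
Let $\wh{\mb\Sigma}=\Eh_2[YY^\T]$. For unit $q$ and $i=0,1$ we have $\Eh_2(q^\T Y^i)^2\le\Phi_i^2$. Therefore
\[
\|\wh{\mb\Sigma}-\mb\Sigma_0\|_\op\le\|\Eh_2\mb H\|_F+\Phi_1(2\Phi_0+\Phi_1).
\]
By Lemma \ref{lem:L}(a), $\|(x^\T\wh{\mb\Sigma}x)^2-(x^\T\mb\Sigma_0x)^2\|_\sos\le\|\wh{\mb\Sigma}-\mb\Sigma_0\|_\op\|\wh{\mb\Sigma}+\mb\Sigma_0\|_\op$. Markov's inequality, applied to \eqref{flat}, \eqref{zero}, $\Phi_0$ and $\Phi_1$, completes the proof. \qed

\section{Analysis of the contour correction}\label{app:contour}

\subsection{Zeros of Laplace transforms}

Let $\phi_j(z)=\E e^{zZ_j}$. This function is entire, with $|\phi_j(z)|\le e^{\gamma^2|z|^2/2}$.

\begin{lemma}\label{lem:zeros}
(a) Each $\phi_j$ has a zero in $|z|<R$.

(b) If the scalar $\xi$ is $s$-sub-Gaussian and $s|z|\le1/4$, then $|\E e^{z\xi}-1|\le1/4$.
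\end{lemma}
\begin{proof}
(a) Otherwise $\log\phi_j$ is analytic in the disc, vanishes at $0$, and has real part at most $\gamma^2R^2/2$. Carath\'eodory's inequality bounds its fourth Taylor coefficient by $2(\gamma^2R^2/2)/R^4$. Thus $|\kappa_j|/24\le\gamma^2/R^2=\kappa_0/25$, a contradiction.

(b) Use $\E\xi=0$, $\E\xi^4\le16s^4$ and $\E e^{2|z\xi|}\le2e^{2s^2|z|^2}$. By Cauchy--Schwarz,
\[
|\E e^{z\xi}-1|\le\tfrac12|z|^2\,\E[\xi^2e^{|z\xi|}]\le2\sqrt2\,s^2|z|^2e^{s^2|z|^2}\le1/4 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:contour}}

Write $y_j=u_j^\T X$, $b_{jk}=u_j^\T\Lambda_k$ and $M_j(z)=\E e^{zy_j}$. Take $c_1\le1/2$, so that $b_{jj}\in[1/2,3/2]$. The vector $(y_1,\dots,y_r)$ is $s_0$-sub-Gaussian with $s_0=2\sqrt{\gamma^2+2}/c_\Lambda$. By independence,
\begin{equation}\label{factor}
M_j(z)=\phi_j(b_{jj}z)\chi_j(z),\qquad \chi_j(z)=\E e^{z(y_j-b_{jj}Z_j)}=e^{\tau^2\|u_j\|_2^2z^2/2}\,\E e^{z\zeta_j},
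\end{equation}
where $\zeta_j=\sum_{k\ne j}b_{jk}Z_k+u_j^\T N$ is $c_1\sqrt{\gamma^2+4/c_\Lambda^2}$-sub-Gaussian. For small $c_1$, Lemma \ref{lem:zeros}(b) gives
\begin{equation}\label{chi}
\tfrac34e^{-18R^2/c_\Lambda^2}\le|\chi_j(z)|\le\tfrac54e^{18R^2/c_\Lambda^2}\qquad(|z|\le3R).
\end{equation}

\noindent{\em Step 1: the circles stay away from the zeros.}
The entire functions with $f(0)=1$ and $|f(z)|\le e^{s_0^2|z|^2/2}$ form a compact set under locally uniform convergence, by Montel's theorem. The functional $\max_{t\in[2R,3R]}\min_{|z|=t}|f(z)|$ is continuous on this set. It is positive because zeros are isolated. So it is at least some $\mu>0$ depending only on $s_0$ and $R$. In particular $\mu$ does not depend on $c_1$.

Let $\Delta_j=\sup_{|z|\le3R}|\wh M_j(z)-M_j(z)|$. Cauchy's formula on $|z|=4R$ gives $\E\Delta_j^2\le16\,\E e^{8R|y_j|}/n$. With probability at least $0.99$,
\begin{equation}\label{Delta}
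\sum_j\Delta_j^2\lesssim r/n .
\end{equation}
Condition on a block 3 satisfying \eqref{Delta}. Since $\omega_n\le c$, we have $\Delta_j\le\mu/8$. The choice of $R_j$ then gives $|\wh M_j|\ge7\mu/16$ and $|M_j|\ge\mu/4$ on $|z|=R_j$. By Rouch\'e's theorem, $M_j$ has exactly $\wh m_j$ zeros inside this circle. By Lemma \ref{lem:zeros}(a) and \eqref{factor}, it has one in $|z|<2R$, so $\wh m_j\ge1$.

\smallskip\noindent{\em Step 2: the exact identity.}
Define $h_j$ as $\wh h_j$, with $M_j$ in place of $\wh M_j$. Then
\begin{equation}\label{growth}
|h_j(y)|+|\wh h_j(y)|\lesssim e^{3R|y|},\qquad |\wh h_j(y)-h_j(y)|\lesssim\Delta_je^{3R|y|}.
\end{equation}
The same exponential bounds on the integrands justify the uses of Fubini's theorem below. Let $\E^{(k)}$ integrate out $Z_k$ alone. By \eqref{factor},
\begin{equation}\label{cond}
\E^{(j)}h_j(y_j)=\frac1{2\pi i}\oint_{|z|=R_j}\frac{e^{z(y_j-b_{jj}Z_j)}}{\chi_j(z)}\,dz=0,
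\end{equation}
because the integrand is analytic in the disc by \eqref{chi}. The vector $X-\Lambda_jZ_j$ does not involve $Z_j$. Therefore $\E[Xh_j(y_j)]=\Lambda_j\,\E[Z_jh_j(y_j)]$. Multiplying by $u_j^\T$,
\[
b_{jj}\,\E[Z_jh_j(y_j)]=\E[y_jh_j(y_j)]=\frac1{2\pi i}\oint_{|z|=R_j}\frac{M_j'(z)}{M_j(z)}\,dz=\wh m_j .
\]
This proves \eqref{key}, and \eqref{growth} gives $\wh m_j\le C$. Write $h=(h_j(y_j))_{j\le r}$ and $\wh h=(\wh h_j(y_j))_{j\le r}$. We have shown that $\E[Xh^\T]=\bL\mb D$. By \eqref{Delta} and \eqref{growth}, every unit $v$ satisfies
\begin{equation}\label{plug}
\|v^\T(\wh h-h)\|_{L_8}\lesssim\sum_j|v_j|\Delta_j\lesssim\sqrt{r/n}.
\end{equation}
By Cauchy--Schwarz, it follows that
\begin{equation}\label{bias}
\|\E[X\wh h^\T]-\bL\mb D\|_\op\lesssim\sqrt{r/n}.
\end{equation}

\noindent{\em Step 3: dimension-free moments.}
The entries of $h$ are dependent, but we claim that $\|v^\T h\|_{L_8}\le C$ for unit $v$. For a function $F$ of $(Z,E)$ and a set $J\subseteq[r]$, let
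\[
F_J=\prod_{k\in J}({\rm Id}-\E^{(k)})\prod_{k\notin J}\E^{(k)}F .
\]
Fact \ref{fact}(e) gives $\|F\|_{L_8}^2\le\|\E^{(k)}F\|_{L_8}^2+7\|F-\E^{(k)}F\|_{L_8}^2$. Iterating over $k$,
\[
\|F\|_{L_8}^2\le\sum_J7^{|J|}\|F_J\|_{L_8}^2 .
\]
For an exponential, the components are products of independent variables:
\[
(e^{zy_j})_J=e^{zu_j^\T E}\prod_{k\in J}\bigl(e^{zb_{jk}Z_k}-\phi_k(zb_{jk})\bigr)\prod_{k\notin J}\phi_k(zb_{jk}).
\]
Let $|z|\le3R$. The first factor is bounded in $L_8$. The last product is bounded because $\sum_kb_{jk}^2\le9/4$. The $k$th factor of the middle product has $L_8$ norm at most $2\|e^{zb_{jk}Z_k}-1\|_{L_8}\le C_2|b_{jk}|$, for a constant $C_2$. Integrating over the circle,
\[
\|(h_j(y_j))_J\|_{L_8}\le C\prod_{k\in J}(C_2|b_{jk}|).
\]
By \eqref{cond}, $(h_j(y_j))_J=0$ unless $j\in J$. Cauchy--Schwarz and $|J|\le2^{|J|}$ now give
\[
\|v^\T h\|_{L_8}^2\le\sum_J7^{|J|}|J|\sum_{j\in J}v_j^2\|(h_j(y_j))_J\|_{L_8}^2\lesssim\sum_jv_j^2\prod_k(1+14C_2^2b_{jk}^2)\le C .
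\]
By \eqref{plug}, $\|v^\T\wh h\|_{L_8}\le C$ as well.

\smallskip\noindent{\em Step 4: concentration.}
Let $V=(X,\wh h)\in\R^{p+r}$ and $d=r+\epsilon^2p$. By Step 3, the moment condition of Lemma \ref{lem:cov} holds with the block diagonal matrix $\mb\Gamma=C\diag(\bL\bL^\T+\epsilon^2\mb I_p,\ \mb I_r)$. Fact \ref{fact}(b) applied to $Z$ and $E$, together with \eqref{growth} and Lemma \ref{lem:max}, gives
\[
\E\max_{t\le n}\|V_t\|_2^2\lesssim d+\log n+\sqrt n\lesssim\sqrt{nd}.
\]
The matrix $\wh{\mb B}-\E[X\wh h^\T]$ is a block of $(\Eh_4-\E)[VV^\T]$. By Lemma \ref{lem:cov}, its expected operator norm is $O(\omega_n)$. Markov's inequality and \eqref{bias} complete the proof. \qed

\section{Proofs of the results on the principal components and the loading matrix}

\subsection{Proof of Theorem \ref{thm:pca}}\label{app:pca}

Apply Lemma \ref{lem:cov} to $X$, with $\mb\Gamma=C(\bL\bL^\T+\epsilon^2\mb I_p)$ and $d=r+\epsilon^2p$. Its condition on the maximum follows from Fact \ref{fact}(b). Since $\|\E NN^\T\|_\op\le\nu^2$, with probability at least $0.99$,
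\[
a:=\|\Eh_1[XX^\T]-\bL\bL^\T-\tau^2\mb I_p\|_\op\lesssim\omega_n+\nu^2 .
\]
Weyl's inequality gives $|d_{r+1}-\tau^2|\le a$ and $d_r-d_{r+1}\ge c_\Lambda^2-2a$. So $\|\mb W\|_\op\le2/c_\Lambda$ for small $c$. By construction, $\mb W(\Eh_1[XX^\T]-d_{r+1}\mb I_p)\mb W^\T=\mb I_r$. Hence $\|\mb W\bL\bL^\T\mb W^\T-\mb I_r\|_\op\le8a/c_\Lambda^2$. Take for $\mb A$ the orthogonal polar factor of $\mb W\bL$. \qed

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}\label{app:main}

Fix $c_1$ small enough for Theorem \ref{thm:contour} and for part (c) below. Set $\delta=\min\{\delta_0,c_1/6\}$. Then choose $c$ and $C$ so that Theorems \ref{thm:pca} and \ref{thm:sos} give $\|\mb W\bL-\mb A\|_\op\le c_1/2$ and $\|\wh K-K\|_\sos\le\rho$. Condition on blocks 1 and 2 and on a successful run of Algorithm 1. Relabel the factors and change their signs so that $\mb P=\mb I_r$. Then
\[
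\|\bL^\T u_j-e_j\|_2\le\|\mb W\bL-\mb A\|_\op+\|\check Q_j-A_j\|_2\le c_1,
\]
and $\|\mb U\|_\op\le2/c_\Lambda$. So Theorem \ref{thm:contour} applies, and $D_{jj}\asymp1$. The failure probabilities, including those in part (b) and Remark \ref{rem:time}, add up to less than $0.1$.

\smallskip\noindent{\em Part (a).} We have $\|\wh B_j\|_2=D_{jj}\|\Lambda_j\|_2+O(\omega_n)$ uniformly in $j$, and $D_{jj}\|\Lambda_j\|_2\asymp1$. The diagonal matrices that normalize the columns of $\wh{\mb B}$ and of $\bL\mb D$ are thus bounded, and differ by $O(\omega_n)$ in operator norm. This proves (a).

\smallskip\noindent{\em Part (b).} Since $\sigma_r(\wh{\mb B})\gtrsim1$, we have $\|\wh{\mb B}^+\|_\op\le C$ and $\|\wh{\mb B}^+\bL-\mb D^{-1}\|_\op\lesssim\omega_n$. Given the first four blocks,
\[
\cum_4(w_j^\T X)=\sum_k\kappa_k(w_j^\T\Lambda_k)^4+\cum_4(w_j^\T N)=\kappa_jD_{jj}^{-4}+O(\omega_n+\eta).
\]
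Each of the $2r$ sample moments in \eqref{est1} has variance $O(1/n)$. By Chebyshev's inequality, all are within $O(\sqrt{r/n})$ of their means with probability $0.99$. As $\omega_n+\eta$ is small, $|\wh\kappa_j|^{1/4}=|\kappa_1|^{1/4}D_{jj}^{-1}+O(\omega_n+\eta)$ for all $j$. Hence
\[
\bigl\|\wh{\mb B}\diag(|\wh\kappa_j|^{1/4})-|\kappa_1|^{1/4}\bL\bigr\|_\op\lesssim\omega_n+\eta .
\]
Since $\|\bL\|_\op=1$, normalizing gives (b).

\smallskip\noindent{\em Part (c).} After the sign changes, $\phi_j(z)=\phi_1(\pm z)$. By Step 1 of Appendix \ref{app:contour} and \eqref{chi}, $|\phi_1|\ge c_2$ on $|z|=b_{11}R_1$, where $c_2>0$ does not depend on $c_1$. The derivative of $\phi_1$ on $|z|\le5R$ is bounded in terms of $\gamma$ and $R$, and $|b_{jj}-b_{11}|\le2c_1$. For small $c_1$, therefore, $|\phi_1|\ge c_2/2$ on the closed annulus between the radii $b_{11}R_1$ and $b_{jj}R_1$.

Let $z_1,\dots,z_{\wh m_1}$ be the zeros of $\phi_1$ in $|z|<b_{11}R_1$. By \eqref{factor} and \eqref{chi}, the zeros of $M_j$ in $|z|<R_1$ have moduli $|z_l|/b_{jj}$, and $|M_j|\gtrsim1$ on $|z|=R_1$. Jensen's formula gives
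\[
\frac1{2\pi}\int_0^{2\pi}\log|M_j(R_1e^{i\theta})|\,d\theta=\wh m_1\log b_{jj}+\sum_l\log\frac{R_1}{|z_l|}.
\]
By \eqref{Delta}, replacing $M_j$ by $\wh M_j$ changes the left side by $O(\sqrt{r/n})$. So $\wh s_j=a\,b_{jj}(1+O(\omega_n))$, with $a>0$ common to all $j$. Since $D_{jj}=\wh m_j/b_{jj}$,
\[
\|a^{-1}\wh{\mb B}\diag(\wh s_j/\wh m_j)-\bL\|_\op\lesssim\omega_n .
\]
Normalizing gives (c). \qed

\begin{proof}[Proof of Corollary \ref{cor}]
We use the standard median device. Run the procedure on $\lceil4\log(1/\alpha)\rceil$ disjoint subsamples of equal size. By Hoeffding's inequality, more than half of the runs succeed with probability at least $1-\alpha$. The pseudometric $\min_{\mb P}\|\mb M-\mb M'\mb P\|_F$ is computed by solving an assignment problem. Return the estimate that is the center of the smallest ball containing more than half of the estimates. Its error is at most three times the bound for a successful run.
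\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $b_0^2=2\kappa_0+3/2$. Let $S$ equal $\pm b_0$ with probability $1/(4b_0^2)$ each, and $0$ otherwise. Then $\E S^2=1/2$, $\cum_4(S)=\kappa_0$, and $S$ is $b_0$-sub-Gaussian. Below, $S_j,S_j'$ are copies of $S$ and $g_j$ are standard normal, all independent. Every factor we use is $\sqrt{2b_0^2+1}$-sub-Gaussian, hence $\gamma$-sub-Gaussian. Let $\mb J=(e_1,\dots,e_r)\in\R^{p\times r}$. It suffices to obtain each term of the bound separately.

\smallskip\noindent{\em The term $\omega_n$.}
Take $Z_j=S_j+g_j/\sqrt2$, $E\sim\mathcal N(0,\epsilon^2\mb I_p)$ and $\bL=e^{\mb\Xi}\mb J$, with $\mb\Xi$ skew-symmetric. We use two families. In each, $\mb\Xi$ has $d$ free entries below the diagonal, equal to $\pm t/\sqrt q$, and its other entries below the diagonal are zero.
\begin{itemize}
\item Family I: the free entries are those in the leading $r\times r$ block, $d=r(r-1)/2$ and $q=r$.
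\item Family II, used when $p>2r$ and $\epsilon>0$: they fill the lower left $(p-r)\times r$ block, $d=r(p-r)$ and $q=p$.
\end{itemize}
In both, $d\asymp rq$. At least half of the sign patterns satisfy $\|\mb\Xi\|_\op\le Ct$, by the usual bound for matrices of independent signs \cite[Section 4.4]{Ver}. A Hamming ball of radius $d/4$ holds at most a fraction $e^{-d/8}$ of all patterns. Select greedily among the patterns with $\|\mb\Xi\|_\op\le Ct$, or take a pair $\pm\mb\Xi$. This gives at least $\max\{2,e^{d/8}/2\}\ge e^{d/16}$ patterns at mutual Hamming distance at least $d/4$.

For $t\le c$ we have $\|\mb\Xi\|_\op\le0.1$. The exponential series gives
\[
\|e^{\mb\Xi}-e^{\mb\Xi'}-(\mb\Xi-\mb\Xi')\|_F\le(e^{0.1}-1)\|\mb\Xi-\mb\Xi'\|_F,
\]
while $\|(\mb\Xi-\mb\Xi')\mb J\|_F\ge\|\mb\Xi-\mb\Xi'\|_F/\sqrt2$. Distinct hypotheses thus satisfy $\|\bL-\bL'\|_F\asymp t\sqrt r$. Since $\|\Lambda_j-e_j\|_2\le0.1$, no signed permutation reduces this distance.

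In Family I, given $(S_j)$, the vector $X$ is Gaussian with covariance $\mb{JJ}^\T/2+\epsilon^2\mb I_p$ and mean in the range of $\mb J$. The Kullback--Leibler divergence between two samples is therefore at most $n\|\bL-\bL'\|_F^2/2$. In Family II, conditioning on $Z$ bounds it by $n\|\bL-\bL'\|_F^2/(2\epsilon^2)$. Take
\[
t=c\min\{1,\sqrt{r/n}\}\ \text{ in Family I},\qquad t=c\min\{1,\epsilon\sqrt{p/n}\}\ \text{ in Family II}.
\]
The divergences are then at most a small multiple of $d$. Fano's inequality, or Le Cam's if there are only two hypotheses \cite[Theorems 2.2 and 2.5]{Tsy}, gives error of order $t\sqrt r$ with probability at least $c$. If $p\le2r$ then $\omega_n^2\le5r/n$, and Family I suffices. Otherwise we take the better family. This gives the term $\sqrt r\min\{1,\omega_n\}$.

\smallskip\noindent{\em The term $\bar\eta$.}
Let $\theta^4=c\bar\eta$, with $c$ so small that $\theta^2\le1/2$, $\theta b_0\le\nu$ and $\theta^4\kappa_0\le\bar\eta$. Put
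\[
\lambda=(1-\theta^4)^{1/4},\qquad s^2=1-\frac{\lambda^2+\theta^2}2,\qquad v=\lambda^2+\frac{\theta^2}2-1 .
\]
Then $\lambda\ge1/2$, $0\le v\le\theta^2/2$ and $s^2+v=\lambda^2/2$. We define two models with the same $\tau G$ and with independent coordinates of $N$. For $r/2<j\le r$, both have $\Lambda_j=e_j$ and $Z_j=S_j+g_j/\sqrt2$. For $j>r/2$, both have $N_j=0$. For $j\le r/2$ they are
\[
\begin{array}{lll}
\Lambda_j=e_j,& Z_j=\lambda S_j+\theta S_j'+sg_j,& N_j\sim\mathcal N(0,v);\\[2pt]
\Lambda_j=\lambda e_j,& Z_j=S_j+g_j/\sqrt2,& N_j=\theta S_j' .
\end{array}
\]
All factors have variance $1$ and fourth cumulant $\kappa_0$, and $\eta\le\theta^4\kappa_0$. So both models lie in $\mathcal P$. In both, the coordinate $X_j-\tau G_j$ with $j\le r/2$ has the law of $\lambda S_j+\theta S_j'+\lambda g_j/\sqrt2$. Hence $X$ has the same law in the two models. Comparing column lengths, the loading matrices differ by at least $(1-\lambda)\sqrt{\lfloor r/2\rfloor}\gtrsim\bar\eta\sqrt r$ under every signed permutation. Any estimator errs by half of this, with probability at least $1/2$, in one of the two models. \qed

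\subsection{Proof of Theorem \ref{thm:search}}\label{app:search}

Condition on a block 1 satisfying \eqref{pca}, and let $T\ge1$. The function $y\mapsto\min\{y^4,T^4\}$ is $4T^3$-Lipschitz and vanishes at $0$. By symmetrization and contraction, its empirical mean at $q^\T Y$ deviates from its expectation by $O(T^3\sqrt{r/n})$, uniformly over unit $q$ and in expectation. Truncation changes the fourth moment by at most $\E(q^\T Y)^6/T^2$. By Lemma \ref{lem:cov}, the sample covariance of $Y$ has expected error $O(\sqrt{r/n})$. By \eqref{split}, $|\cum_4(q^\T Y)-K(q)|\lesssim\nu+\omega_n$. With probability at least $0.99$, therefore,
\[
\sup_{\|q\|_2=1}|\bar K(q)-K(q)|\lesssim T^3\sqrt{r/n}+T^{-2}+\nu+\omega_n .
\]
Choose $T$, and then $c$ and $C$, so that the left side is at most $\rho/2$. Since $K$ is a candidate, $\|K'-K\|_\infty\le\rho$. The slice of $K'$ at $\check Q_k$ is $\kappa_k'\check Q_k\check Q_k^\T$. By Lemma \ref{lem:slice}, $\check Q_k$ is within $\delta$ of some $\pm A_j$. Orthogonality of $\check{\mb Q}$ makes these indices distinct. The argument of Appendix \ref{app:main} now applies unchanged. \qed

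\subsection{Proof of Proposition \ref{prop:limits}}\label{app:limits}

(i) Let the first $r+1$ coordinates of $X$ be independent copies of an admissible factor, and let the others vanish. Any one of these $r+1$ coordinates can be regarded as the noise.

(ii) Let each $Z_j$ be $0$ or $\mathcal N(0,2)$ with equal probabilities. The characteristic function $\varphi(t)=\prod_j(1+e^{-t_j^2})/2$ of $Z$ is smooth, even and positive. Fix an integer $m$ with $2m>k+1$, and let $g$ be the probability density on $\R$ proportional to
\[
\Bigl(\frac{\sin(x-\pi/4)}{x-\pi/4}\Bigr)^{2m}+\Bigl(\frac{\sin(x+\pi/4)}{x+\pi/4}\Bigr)^{2m}.
\]
It is even, it is comparable to $(1+|x|)^{-2m}$, and its Fourier transform has compact support. Let $N$ have density $f(x)=a^{-2}g(x_1/a)g(x_2/a)$, with $a$ so small that $2\E\|N\|_2^k\le\nu^k$. For a constant $C_{a,m}$,
\begin{equation}\label{moderate}
f(x-y)\le C_{a,m}\,f(x)(1+\|y\|_2)^{4m}.
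\end{equation}
Write $\mathcal F$ for the Fourier transform. Let $\chi$ be real, smooth, even, compactly supported and equal to $1$ on the support of $\mathcal Ff$. Define $\psi$ by
\[
\mathcal F\psi(t)=\chi(t)\bigl(\varphi(t)/\varphi(\mb O^\T t)-1\bigr).
\]
Then $\psi$ is real and even, has integral zero, and tends to $0$ in the Schwartz space as $\mb O\to\mb I_2$. By \eqref{moderate}, $|f*\psi|\le f$ when $\mb O$ is a rotation by a small nonzero angle. So $f'=f+f*\psi$ is an even probability density with $f'\le2f$. It satisfies $\mathcal Ff'(t)\,\varphi(\mb O^\T t)=\mathcal Ff(t)\,\varphi(t)$. Let $N'$ have density $f'$. \qed

\section{Auxiliary lemmas}\label{app:aux}

\begin{fact}\label{fact}
We use the following known results.
\begin{enumerate}
\item[(a)] (Hanson--Wright; \cite[Theorem 6.2.1]{Ver}.) If $\xi$ has independent $s$-sub-Gaussian entries, then $\|\xi^\T\mb M\xi-\E\xi^\T\mb M\xi\|_{L_8}\le Cs^2\|\mb M\|_F$.
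\item[(b)] If $\xi\in\R^d$ is $s$-sub-Gaussian, a net argument gives $\P\{\|\xi\|_2^2>Cs^2(d+x)\}\le e^{-x}$. So $n$ copies satisfy $\E\max_t\|\xi_t\|_2^{2k}\le Cs^{2k}(d+\log n)^k$ for $k=1,2$.
\item[(c)] (\cite[Theorem 4.1.1]{Tropp}.) For symmetric $r\times r$ matrices $\mb M_a$ and independent standard normal $g_a$, $\E\|\sum_ag_a\mb M_a\|_\op\le(2\log(2r)\|\sum_a\mb M_a^2\|_\op)^{1/2}$.
\item[(d)] (Talagrand's comparison; \cite[Section 8.6]{Ver}.) If $\xi\in\R^d$ is $s$-sub-Gaussian, $g\sim\mathcal N(0,\mb I_d)$ and $\Phi$ is a seminorm, then $\E\Phi(\xi)\le Cs\,\E\Phi(g)$.
\item[(e)] (\cite[Proposition 2.1]{Rio}.) If real variables $\xi,\xi'\in L_8$ satisfy $\E[\xi'\mid\xi]=0$, then $\|\xi+\xi'\|_{L_8}^2\le\|\xi\|_{L_8}^2+7\|\xi'\|_{L_8}^2$.
\item[(f)] (\cite[Theorem 2]{AZ}.) Let $V$ be centered with covariance $\mb\Sigma$, and suppose $\|w^\T V\|_{L_8}\le3\|w^\T V\|_{L_2}$ for all $w$. Let $\bar V=V\,1\{\|V\|_2^4\le n\|\mb\Sigma\|_\op\tr\mb\Sigma\}$. If $n\ge C\tr\mb\Sigma/\|\mb\Sigma\|_\op$, the average $\Eh$ over $n$ independent copies satisfies $\E\|(\Eh-\E)[\bar V\bar V^\T]\|_\op\le C(\|\mb\Sigma\|_\op\tr\mb\Sigma/n)^{1/2}$.
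\end{enumerate}
\end{fact}

\begin{lemma}\label{lem:cov}
Let $a,d\ge1$, and let $V_1,\dots,V_n$ be independent copies of a random vector $V$. Suppose that $\|w^\T V\|_{L_8}^2\le w^\T\mb\Gamma w$ for all $w$, where $\|\mb\Gamma\|_\op\le a$ and $\tr\mb\Gamma\le ad$. Suppose also that $\E\max_t\|V_t\|_2^2\le a\sqrt{nd}$. There is $C_a$, depending only on $a$, such that for $n\ge C_ad$,
\[
\E\|(\Eh-\E)[VV^\T]\|_\op\le C_a\sqrt{d/n}.
\]
\end{lemma}
\begin{proof}
Let $V'=(\varepsilon V+\mb\Gamma^{1/2}g,\ g')$. Here $\varepsilon$ is a random sign and $g,g'$ are standard Gaussian vectors, all independent of each other and of $V$. The vector $g'$ has dimension $\lceil\ell d\rceil$, where $\ell\ge1$ is chosen below. Conditionally on $V$, the leading block of $V'V'^\T$ has mean $VV^\T+\mb\Gamma$. By Jensen's inequality, it suffices to prove the bound for $V'$.

The vector $V'$ is centered, and $\|w^\T V'\|_{L_8}\le(1+105^{1/8})\|w^\T V'\|_{L_2}\le3\|w^\T V'\|_{L_2}$. Its covariance has norm in $[1,2a]$ and trace in $[\ell d,\,2(a+\ell)d]$. For $n\ge\ell^2d$, Gaussian concentration gives $\E\max_t\|V_t'\|_2^2\le a'\sqrt{nd}$, where $a'\ge1$ depends only on $a$. Fact \ref{fact}(f) truncates $\|V'\|_2^2$ at a level of at least $\sqrt{\ell nd}$. With $\ell=4a'^2$, no sample is truncated with probability at least $1/2$.

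Let $\xi_t$ equal $\|V_t'\|_2^2$ if sample $t$ is truncated, and $0$ otherwise. By independence,
\[
\E\max_t\xi_t\ge\sum_t\E\xi_t\cdot\P(\xi_s=0\text{ for all }s\ne t)\ge n\,\E\xi_1/2 .
\]
The discarded part thus contributes at most $2\E\xi_1\le4a'\sqrt{d/n}$. Fact \ref{fact}(f) bounds the rest.
\end{proof}

\begin{lemma}\label{lem:max}
Let $y_1,\dots,y_n\in\R^r$ be $s$-sub-Gaussian, and let $a>0$. Then
\[
\E\max_{t\le n}\sum_{j=1}^re^{a|y_{tj}|}\le Ce^{4a^2s^2}(r+\sqrt n).
\]
\end{lemma}
\begin{proof}
Let $y_k^*$ be the $k$th largest modulus among the entries of one such vector $y$. A union bound over the at most $(2er/k)^k$ signed subsets of size $k$ gives
\[
\P\bigl\{(y_k^*)^2>2s^2(\log(2e^2r/k)+x/k)\bigr\}\le e^{-k-x}.
\]
Let $\xi$ be the least $x\ge0$ for which none of these $r$ events occurs. Then $\P(\xi>x)\le e^{-x}$. Since $au\le u^2/(16s^2)+4a^2s^2$ for real $u$,
\[
e^{-4a^2s^2}\sum_ke^{ay_k^*}\lesssim\sum_k(r/k)^{1/8}e^{\xi/(8k)}\le\sum_k\bigl[(r/k)^{1/4}+e^{\xi/(4k)}\bigr]\lesssim r+\xi e^{\xi/4}\lesssim r+e^{\xi/2}.
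\]
Finally, $\E\max_te^{\xi_t/2}\le\int_0^\infty\min\{1,n/x^2\}\,dx=2\sqrt n$.
\end{proof}

\end{document}
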